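# HOW MANY MOMENTS DOES SPECTRAL DECONFOUNDING NEED? SHARP SELECTION THRESHOLDS FOR SYMMETRIC HEAVY-TAILED DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral deconfounding caps the large singular values of a design before sparse regression. For sub-Gaussian designs, the Trim transformation was recently shown to make the irrepresentable term vanish. *How heavy can the tails become before selection fails?* We answer this for a fixed number of confounders, i.i.d. symmetric entries and loadings, $p/n\to c$, tail index $\nu\in(2,4)$, and sparsity $n^{a+o(1)}$ with $a<1$. Suppose Trim caps at least $n^{2-\nu/2+\epsilon}$ but only $o(n)$ singular values. Outside boundary cases, the signed irrepresentable term then converges to

$$\frac{c+2\sqrt c}{2+2\sqrt c}\,\left\lfloor\frac{4-\nu}{\nu-2a}\right\rfloor^{1/2}.$$

For coefficients of constant order, this gives the exact sparsity exponent for sign recovery by the trimmed Lasso. The tail index needed to reach every $a<1$ is a step function of $c$: it is $3$ for $c>2$, and then $8/3,\ 5/2,\ 12/5,\dots$ as $c$ decreases. For $a<1/2$, the same threshold decides whether Linearized Bregman Iteration with large damping recovers the signs without a false positive. The limit formula extends to bounded, continuous, monotone spectral transformations. When $c>3+2\sqrt2$, none of them lowers the required index below $3$.

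## 1 INTRODUCTION

A few hidden variables that influence many covariates can mislead sparse regression. Spectral deconfounding (Ćevid et al., 2020) counters this by shrinking the leading singular values of the design. Anonymous (2026), hereafter the source paper, showed that it also repairs variable selection. After the Trim transformation, the irrepresentable (IRR) term tends to zero for sparsity $o(\sqrt{n/\log n})$, and Linearized Bregman Iteration (LBI) finds the causal features.

The first of these results assumes sub-Gaussian entries, and the second assumes Gaussian entries. Yet Appendix E.5 of the source paper reports good selection on Student $t_3$ data. This raises a question: *how far can the tail assumption be relaxed?*

Heavy tails create polynomially many outlying singular values that have nothing to do with confounding. Trim caps these as well, but it keeps their singular vectors. If one observation is extreme in a spurious feature and in $k$ causal features, a singular vector ties those features together. We show that the worst such tie contributes an explicit constant times $\sqrt k$ to the IRR term. Since $k$ is an integer, the selection threshold moves in steps.

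Our results assume a fixed number of confounders, i.i.d. symmetric entries and loadings, $p\asymp n$, and tail index $\nu\in(2,4)$. The contributions are as follows.

- We find the limit of the signed IRR term after Trim and other bounded, continuous, monotone spectral transformations, outside boundary cases. With enough trimming, the source paper's IRR term vanishes for all sparsity exponents below $1/2$ exactly when $\nu\ge5/2$.
- For coefficients of constant order, we obtain matching success and failure exponents for the transformed Lasso. For LBI with large damping, we prove the failure side in the same range and the success side for exponents below $1/2$.
- We show that trimming more singular values than there are confounders is not enough. To reach all sparsity exponents below one, Trim must cap $n^{2-\nu/2-o(1)}$ of them.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. "W.h.p." means with probability tending to one. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $n$. Random $o(1)$ terms vanish in probability, uniformly over the indices involved.

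## 2 RELATED WORKS

**Spectral Deconfounding Methods.** Jia & Rohe (2015) precondition the design to obtain sign consistency. Ćevid et al. (2020) introduce Trim and treat Lava (Chernozhukov et al., 2017) as a spectral transformation. Their guarantees, like those of Guo et al. (2022), Wang & Shah (2025) and the source paper, assume Gaussian or sub-Gaussian covariates.

**High Dimensional Variable Selection.** We use the optimality conditions for the Lasso as in Zhao & Yu (2006) and Wainwright (2009), and the LBI potential of Osher et al. (2016). The use of random supports and signs follows Tropp (2008) and Candès & Plan (2009). Lecué & Mendelson (2017) showed that rare large entries can defeat $\ell_1$ recovery on an untransformed design.

**Heavy-Tailed Random Matrices.** Below four moments, the largest entries produce the largest eigenvalues (Auffinger et al., 2009). Our separation of large entries into small clusters follows an idea used by Aggarwal (2019). The measures in Lemma C.5 are the spectral measures of spiked models; see Noiry (2021). Closest in spirit is Li et al. (2026), who find staircase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. Our object is the regression of one column on others after a spectral transformation.

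## 3 PRELIMINARIES, BACKGROUND, AND MOTIVATION

**Formulation.** We use the model of the source paper,

$$y=X\beta^*+U\phi+e,\qquad X=U\Psi^\top+E,$$

with $X\in\mathbb R^{n\times p}$ and $U\in\mathbb R^{n\times q}$. The vector $\beta^*$ is deterministic. Put $S=\operatorname{supp}\beta^*$, $T=S^c$, $s=|S|$ and $\omega=\operatorname{sign}\beta^*_S$.

**Assumption 3.1.** We have $p/n\to c\in(0,\infty)$ and $\log s/\log n\to a\in[0,1)$, while $q$ and $\phi$ are fixed. The arrays $U,\Psi,E,e$ are independent, and each has i.i.d. symmetric entries from a fixed law. The entries of $U$ and $\Psi$ have finite positive variance. Those of $e$ have a finite moment of some order above two. Those of $E$ have unit variance and satisfy

$$\mathbb P(|E_{11}|>x)\sim C_0x^{-\nu}\quad(x\to\infty),\qquad 2<\nu<4,\quad C_0>0. \tag{1}$$

**Spectral transformations.** Let $(d_i,l_i)$ be the nonzero eigenvalues and unit eigenvectors of $XX^\top/n$. Given a function $f_n$ with $0\le f_n(x)\le x$, which may depend on the $d_i$, set

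$$P=\sum_i\sqrt{f_n(d_i)/d_i}\;l_il_i^\top,\qquad \widetilde X=PX,\qquad \widetilde y=Py,\qquad G=\frac{\widetilde X^\top\widetilde X}{n}=f_n\Big(\frac{X^\top X}{n}\Big).$$

Let $\mu$ be the Marchenko–Pastur law with ratio $c$ and mean one. We call the transformation *admissible* if $\sup_{x\ge0}|f_n(x)-f(x)|\to_p0$ for a nonrandom, bounded, continuous, nondecreasing $f$ with $\int f\,d\mu>0$. Define

$$\gamma=\int f\,d\mu,\qquad K=\frac{f(\infty)}{\gamma},\qquad W=\frac{K-1}{2\sqrt K}.$$

Trim with index $m$ uses $f_n(x)=\min(x,d_{m+1})$. By Lemma C.2 it is admissible when

$$n^r\le m=o(n)\quad\text{for some } r>2-\nu/2, \tag{2}$$

and then

$$K=(1+\sqrt c)^2,\qquad W=\frac{c+2\sqrt c}{2+2\sqrt c}. \tag{3}$$

Trim at the median singular value and Lava with a fixed ridge parameter are also admissible.

**Lasso and LBI.** The transformed Lasso minimizes $\|\widetilde y-\widetilde X\beta\|^2/2n+\lambda\|\beta\|_1$. LBI starts at $z_0=0$ and iterates

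$$\beta_t=\kappa\operatorname{shrink}(z_t),\qquad z_{t+1}=z_t+\alpha\widetilde X^\top(\widetilde y-\widetilde X\beta_t)/n,$$

where shrink is soft thresholding at level one. Throughout, we take $\kappa/\sqrt s\to\infty$ and $0<\alpha\kappa\|G\|\le1$.

**Motivation.** Both methods depend on the vectors $u_j=G_{SS}^{-1}G_{Sj}$ for $j\in T$. Define

$$\mathcal I=\max_{j\in T}\|u_j\|_1,\qquad \mathcal I_\omega=\max_{j\in T}|\langle u_j,\omega\rangle|,$$

and set both to $\infty$ if $G_{SS}$ is singular. The source paper proves $\mathcal I\to_p0$ for light tails. The signed term $\mathcal I_\omega$ governs recovery of the given sign pattern. We determine how both behave under (1).

## 4 METHODOLOGY

We first compute the IRR terms, then derive the selection threshold, and finally examine the truncation index.

### 4.1 The Irrepresentable Term under Heavy Tails

**Theorem 4.1 (Limit of the IRR term).** *Suppose Assumption 3.1 holds and the transformation is admissible. Let*

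$$k=\left\lfloor\frac{4-\nu}{\nu-2a}\right\rfloor .$$

*If the fraction is not an integer, then $\mathcal I_\omega\to_pW\sqrt k$. If in addition $a<1/2$, then $\mathcal I\to_pW\sqrt k$.*

*The upper bounds $W\sqrt k+o(1)$ remain valid when the fraction is an integer, and when (1) is weakened to $\mathbb P(|E_{11}|>x)=O(x^{-\nu})$.*

The proof is in Appendix A.1. The integer $k$ is the largest number of causal features that share entries of order $\sqrt n$ with a spurious feature in one observation. On such a group, $G$ asymptotically has condition number at most $K$. The constant $W$ is the largest norm of a regression vector that this condition number allows.

For $a<1/2$, we have $k=0$ if $a<\nu-2$ and $k=1$ if $a>\nu-2$. Thus, for Trim under (2), $\mathcal I$ vanishes for all $a<1/2$ exactly when $\nu\ge5/2$. For $\nu-2<a<1/2$ it tends to $W$. By (3), this limit is below one exactly when $c<2$.

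### 4.2 Lasso and Bregman Iteration for Selection

Suppose $W>0$ and $W^{-2}$ is not an integer. Define

$$k_*=\lceil W^{-2}\rceil,\qquad a_*=\frac\nu2-\frac{4-\nu}{2k_*}.$$

**Theorem 4.2 (Selection threshold).** *Suppose Assumption 3.1 holds, the transformation is admissible with $W$ as above, and the nonzero $|\beta_i^*|$ lie in a fixed compact subset of $(0,\infty)$.*

1. *(Success.) If $a<a_*$, then w.h.p. the transformed Lasso has a unique solution with the correct signs for some $\lambda>0$. If also $a<1/2$, then w.h.p. LBI reaches an iterate with the correct signs and $\ell_2$ error $O_p(\sqrt{s/n})$, with no earlier false positive.*
2. *(Failure.) If $a>a_*$, then w.h.p. no Lasso solution has the correct signs for any $\lambda>0$. Moreover, w.h.p. LBI cannot reach the correct signs without first selecting a spurious feature.*

The proof is in Appendix B. Part 1 uses only the upper tail bound, so a finite $\nu$-th moment suffices for it.

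**Corollary 4.3 (Number of moments).** *Under the assumptions of Theorem 4.2, the transformed Lasso is sign consistent for every $a<1$ if and only if*

$$\nu\ge2+\frac{2}{k_*+1}.$$

*If $c>3+2\sqrt2$, every admissible transformation has $a_*=\nu-2$ and therefore needs $\nu\ge3$.*

*Proof.* The displayed inequality is equivalent to $a_*\ge1$. For $c>1$ we have $\mu(\{0\})=1-1/c$ and $f(0)=0$, so $K\ge c$. Finally, $K>3+2\sqrt2$ gives $W>1$ and $k_*=1$. □

### 4.3 The Truncation Index

For light tails, the source paper needs only $m>q$ as a lower bound on $m$. Under (1) that is not enough.

**Theorem 4.4 (Too little trimming).** *Suppose Assumption 3.1 holds, and apply Trim with $m\le n^r$ for some $r\ge0$. If*

$$a>2-\frac{4-2r}{\nu},$$

*then $\mathcal I_\omega\to_p\infty$. With $r=0$, the same conclusion holds for the confounder-free, untransformed matrix $G=E^\top E/n$.*

The proof is in Appendix A.2. The displayed bound is below one exactly when $r<2-\nu/2$. Hence the exponent in (2) cannot be lowered if all $a<1$ are to be covered.

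## 5 EXAMPLES

For Trim under (2), Theorem 4.2 gives the following values. Decimal endpoints are rounded.

| $c=\lim p/n$ | $k_*$ | Sparsity exponent $a_*$ | Tail index needed for all $a<1$ |
|---|---|---|---|
| $c>2$ | 1 | $\nu-2$ | $3$ |
| $0.868<c<2$ | 2 | $(3\nu-4)/4$ | $8/3$ |
| $0.536<c<0.868$ | 3 | $(2\nu-2)/3$ | $5/2$ |
| $0.382<c<0.536$ | 4 | $(5\nu-4)/8$ | $12/5$ |

**Student $t_3$ entries.** Take $t_3$ entries scaled to unit variance, with the source paper's default $m=\lfloor(n\wedge p)^{0.7}\rfloor$. Then (2) holds and $k=0$ for every $a<1$, so $\mathcal I_\omega\to_p0$. For the confounder-free design $E$, the same term diverges once $a>2/3$. In that range, trimming the confounded design secures the signed IRR condition, while exact removal of the confounders does not.

## 6 CONCLUSIONS AND DISCUSSIONS

Under Assumption 3.1, selection after spectral deconfounding is limited by single observations that are extreme in several features. The resulting threshold depends on an admissible transformation only through $K$.

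The lower bounds concern these procedures without column standardization, and they are not information-theoretic. Unlike the source paper, we require symmetric entries, random loadings and fixed $q$. We do not treat the boundary cases in Theorem 4.2, and we do not prove success of LBI for $a\ge1/2$.

## A THE IRREPRESENTABLE TERM

**Randomizing the support.** A signed permutation of the columns of $X$ preserves the law of $(X,U,e)$ and leaves $P$ unchanged. The Lasso and LBI are equivariant under it. We may therefore take $S$ uniform among sets of size $s$ and $\omega$ uniform on $\{\pm1\}^S$, independently of $(U,\Psi,E,e)$. Define

$$\xi=\widetilde X^\top P(U\phi+e)/n,\qquad \zeta_j=\xi_j-\langle u_j,\xi_S\rangle\quad(j\in T).$$

Neither $u_j$ nor $\zeta_j$ depends on $\omega$.

**Clusters.** Fix a sufficiently small $\epsilon>0$. Call $E_{ij}$ *large* if $|E_{ij}|>n^{1/2-\epsilon}$. This has probability $\pi=O(n^{-\nu/2+\nu\epsilon})$, and we choose $\epsilon$ so that $n\pi\le n^{-\epsilon}$ for large $n$. Join row $i$ to column $j$ when $E_{ij}$ is large. The components of this bipartite graph, including isolated vertices, are the *clusters*.

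Let $L$ equal $E/\sqrt n$ at the large entries and zero elsewhere. Lemma C.5 shows that

$$\|G-B\|_{\max}=o(1),\qquad B=F(I+L^\top L), \tag{4}$$

for a function $F:[1,\infty)\to[\gamma,K\gamma]$ with $F(1)=\gamma$ and $F(\infty)=K\gamma$. The matrix $B$ is block diagonal over the clusters. By Lemma C.1, its blocks have bounded size w.h.p.

### A.1 Proof of Theorem 4.1

**Step I. Reduction to clusters.** Let $u_j^0=B_{SS}^{-1}B_{Sj}$. We claim that w.h.p.

$$G_{SS}\succeq\tfrac\gamma2I,\qquad \max_{j\in T}|\langle u_j-u_j^0,\omega\rangle|=o(1), \tag{5}$$

and that

$$\max_{j\in T}\|u_j-u_j^0\|_1=o(1)\quad\text{if }a<1/2. \tag{6}$$

Condition on $(U,\Psi,E)$ and put $D=G-B$, so that $\|D\|=O(1)$. Fix $\delta>0$ with $5\delta<1-a$. If $a<1/2$, also require $2\delta<1/2-a$. Write $D=D'+D''$, where $D'$ keeps the entries of modulus at least $n^{-\delta}$.

The rows of $D$ have bounded Euclidean norm. Hence each row of $D'$ has $O(n^{2\delta})$ nonzero entries and $\ell_1$ norm $O(n^\delta)$. In particular, $\|D''\|=O(n^\delta)$.

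Couple $S$ so that w.h.p. it lies in a set $S'$ containing each index independently with probability $\vartheta=n^{a-1+\delta}\le n^{-4\delta}$. A given row of $D'$ has $\lceil1/\delta\rceil$ nonzero entries in $S'$ with probability $O(n^{-2})$. A union bound and (4) give

$$\max_l\|D'_{Sl}\|_1=o(1). \tag{7}$$

The sum $\sum_{i\in S'}(D''_{il})^2$ has mean $O(n^{-4\delta})$ and independent terms at most $n^{-2\delta}$. By Bernstein's inequality, w.h.p.

$$\max_l\|D''_{Sl}\|\le n^{-\delta/2}. \tag{8}$$

Lemma D.3 gives $\|D''_{SS}\|=o(1)$. Since $D'$ is symmetric, (7) gives $\|D'_{SS}\|=o(1)$. This proves the first part of (5).

Put $u_j^1=(B+D')_{SS}^{-1}(B+D')_{Sj}$. The blocks of $B$ have bounded size, so $B_{SS}^{-1}$ is bounded as an operator on $\ell_1$. By (7) and a Neumann series, $\|u_j^1-u_j^0\|_1=o(1)$ and $\|u_j^1\|_1=O(1)$. Moreover,

$$G_{SS}(u_j-u_j^1)=D''_{Sj}-D''_{SS}u_j^1 .$$

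By (8), $\|u_j-u_j^1\|=O(n^{-\delta/2})$. Hoeffding's inequality in $\omega$ and a union bound complete (5).

If $a<1/2$, the sum $\sum_{i\in S'}|D''_{il}|$ has mean $O(\vartheta\sqrt p)=O(n^{-\delta})$ and terms at most $n^{-\delta}$. Bernstein's inequality then gives (7) with $D$ in place of $D'$. The same Neumann series proves (6).

**Step II. Upper bound.** The vector $u_j^0$ is supported on the causal columns in the cluster of $j$. By Lemma C.1, there are at most $k$ of them. Lemma C.6 gives $\|u_j^0\|\le W$, so $\|u_j^0\|_1\le W\sqrt k$. Now apply (5) and (6). So far only the upper tail bound has been used.

**Step III. Lower bound.** Assume $W>0$. We prove the following statement, which Appendix B also uses.

> If $h\ge1$ is an integer with $h(\nu-2a)<4-\nu$ and $0<\eta<W$, then w.h.p. some $j\in T$ satisfies
> $$|\langle u_j,\omega\rangle|\ge W\sqrt h-\eta,\qquad \langle u_j,\omega\rangle\,\zeta_j\ge0. \tag{9}$$

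The hypothesis forces $a>0$, so $s\to\infty$. Fix a large $d$ and a small $\eta'>0$, and let $J=[d,(1+\eta')d]$. Call a row a *star* if its nonzero entries in $L$ are exactly:

- $h$ entries in $S$, each with modulus in $J$;
- one entry in $T$, with modulus in $\sqrt{hK}\,J$.

By (1), each row is a star with probability $\asymp s^hn^{1-(h+1)\nu/2}$. Given $S$, the number of stars is binomial with mean

$$n^{\,2-\nu/2-h(\nu/2-a)+o(1)}\to\infty .$$

Given that a row is a star, the probability that one of its $h+1$ columns has another large entry is $O(n\pi)=o(1)$. By binomial concentration and Markov's inequality, the number of stars that form entire clusters tends to infinity in probability.

On the columns of such a cluster, $B$ equals $\gamma I+(F(\ell)-\gamma)vv^\top$. Here $\ell\ge d^2$ and $v$ is the normalized row of $L$. As $d\to\infty$ and $\eta'\to0$, this block approaches the extremal matrix of Lemma C.6, up to signs of coordinates. We can thus fix $d$ and $\eta'$ so that its spurious column $j$ has $\|u_j^0\|_1\ge W\sqrt h-\eta/2$.

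Now reveal $\omega$. With probability at least $2^{-h}$, the product $\langle u_j^0,\omega\rangle$ has modulus $\|u_j^0\|_1$ and the sign of $\zeta_j$, where either sign is allowed if $\zeta_j=0$. Distinct clusters use disjoint coordinates of $\omega$, so w.h.p. this occurs for at least one of them. With (5), this proves (9).

If $k\ge1$, $W>0$ and the fraction defining $k$ is not an integer, take $h=k$ and use $\mathcal I\ge\mathcal I_\omega$. If $k=0$ or $W=0$, Step II already gives the limit. □

### A.2 Proof of Theorem 4.4

We may assume $G_{SS}$ is invertible. By Lemma D.4, w.h.p. $E_S^+=(E_S^\top E_S)^{-1}E_S^\top$ exists and has norm at most $3/\sqrt n$. Put $A=E_S^+E_T$.

**Step I. Trim has small rank.** The matrix $\Delta=G-E^\top E/n$ has rank at most $m+2q$. Viewing $u_j$ as a vector in $\mathbb R^p$ and writing $\mathbf e_j$ for the $j$-th basis vector, the normal equations give

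$$u_j-A_j=(E_S^\top E_S/n)^{-1}\Delta_{S,\cdot}(\mathbf e_j-u_j).$$

So the matrix $(u_j)_{j\in T}$ differs from $A$ by rank at most $m+2q$.

**Step II. The matrix $A$ has many large singular values.** W.h.p. $\|E_S\|_F^2\le2ns$, so at least half of the singular values of $E_S^+$ are at least $1/(2\sqrt n)$. Condition on $E_S$.

Let $\mathcal V\subset\mathbb R^S$ be a subspace of dimension at most $s/4$, and let $M$ be $E_S^+$ followed by projection onto $\mathcal V^\perp$. Then $\|M\|_F^2\ge s/(16n)$. By convexity, its columns satisfy

$$\sum_{i=1}^n\|M_i\|^\nu\gtrsim n^{1-\nu}s^{\nu/2}.$$

Lévy's inequality for independent symmetric vectors and (1) give, for $j\in T$ and $\delta>0$,

$$\mathbb P\big(\operatorname{dist}(A_j,\mathcal V)>n^{2\delta}\big)\ge\tfrac12\,\mathbb P\big(\max_i\|M_i\||E_{ij}|>n^{2\delta}\big)\gtrsim n^{1-\nu-2\delta\nu}s^{\nu/2}. \tag{10}$$

By hypothesis, we can choose $\delta$ with $r+\delta<2-\nu+a\nu/2-2\delta\nu$. The right side is below $a$, so $N=\lceil n^{r+\delta}\rceil=o(s)$.

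Inspect the independent columns of $A$ in order. Keep a column if its distance from the span of those already kept exceeds $n^{2\delta}$, and stop at $N$ columns. By (10) and comparison with a binomial variable, w.h.p. we obtain a set $T_0$ of $N$ columns.

The product of the singular values of $A_{T_0}$ is at least $n^{2\delta N}$. Each is at most $3\|E\|_F/\sqrt n\le n$ w.h.p. Hence at least $\delta N$ of them exceed $n^\delta$.

**Step III. Conclusion.** Since $m+2q=o(N)$, the matrix $(u_j)_{j\in T_0}$ has at least $\delta N/2$ singular values above $n^\delta$. Let $\Pi$ project onto the corresponding left singular vectors. The variable $\|\Pi\omega\|^2$ has conditional mean $\operatorname{rank}\Pi$ and variance at most $2\operatorname{rank}\Pi$. Therefore, w.h.p.,

$$\mathcal I_\omega^2\ge\frac1N\sum_{j\in T_0}\langle u_j,\omega\rangle^2\ge\frac{n^{2\delta}}{N}\|\Pi\omega\|^2\ge\frac{\delta}{4}\,n^{2\delta}.$$

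For $G=E^\top E/n$, the same proof applies with $\Delta=0$. □

## B CONSISTENCY OF THE TRANSFORMED LASSO AND LBI

We prove Theorem 4.2. If $a<a_*$, then $k\le k_*-1$ and $W\sqrt k<1$. By Theorem 4.1, for some $\eta>0$, w.h.p.

$$\mathcal I_\omega\le1-\eta,\qquad\text{and also }\ \mathcal I\le1-\eta\ \text{ if }a<1/2. \tag{11}$$

If $a>a_*$, apply (9) with $h=k_*$. For some $\eta>0$, w.h.p. there is $j\in T$ with

$$|\langle u_j,\omega\rangle|\ge1+\eta,\qquad\langle u_j,\omega\rangle\,\zeta_j\ge0. \tag{12}$$

In both cases, (5) gives $\|G_{SS}^{-1}\|=O(1)$ and $\max_j\|u_j\|=O(1)$.

### B.1 The noise term

We have $PU=(\widetilde X\Psi-PE\Psi)(\Psi^\top\Psi)^{-1}$. Both $\|\widetilde X\Psi\|$ and $\|E\Psi\|$ are $O_p(n)$, and $\|P\|\le1$. Thus $\|PU\|=O_p(1)$, and the confounders contribute $O_p(n^{-1/2})$ to $\xi$ in Euclidean norm.

For the remaining part, condition on $X$, $S$ and the moduli of the entries of $e$. Take any $p$ vectors $x$ of bounded norm determined by $(X,S)$. Hoeffding's inequality gives, simultaneously for all of them w.h.p.,

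$$|\langle x,\widetilde X^\top Pe\rangle|/n\lesssim\|e\|_\infty\sqrt{\log n/n}.$$

The moment assumption on $e$ makes the right side polynomially small. Let $\widetilde\beta=\beta_S^*+G_{SS}^{-1}\xi_S$ be the oracle estimator. For some $\delta_0>0$, w.h.p.

$$\|\widetilde\beta-\beta^*_S\|_\infty\le n^{-\delta_0},\qquad\max_{j\in T}|\zeta_j|\le n^{-\delta_0}. \tag{13}$$

Also, $\|\widetilde X_S^\top Pe/n\|^2$ has conditional mean $O(s/n)$. Hence $\|\widetilde\beta-\beta_S^*\|=O_p(\sqrt{s/n})$.

### B.2 The Lasso

By the KKT conditions, a solution with the correct signs exists at $\lambda$ if and only if

$$\operatorname{sign}(\widetilde\beta-\lambda G_{SS}^{-1}\omega)=\omega,\qquad|\lambda\langle u_j,\omega\rangle+\zeta_j|\le\lambda\quad(j\in T).$$

It is the unique solution if the inequalities are strict.

Under (12), the second condition fails for every $\lambda>0$. Under (11), take $\lambda=n^{-\delta_0/2}$. Hoeffding's inequality gives $\|G_{SS}^{-1}\omega\|_\infty\lesssim\sqrt{\log n}$ w.h.p. By (13), both conditions then hold strictly.

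### B.3 Linearized Bregman Iteration

Let $(z_t,\beta_t)$ now denote LBI restricted to $S$:

$$z_{t+1}=z_t-\alpha G_{SS}(\beta_t-\widetilde\beta).$$

Up to and including its first false positive, the full iteration agrees with this one on $S$. During that period, its dual coordinate $j\in T$ equals $\langle u_j,z_t\rangle+t\alpha\zeta_j$.

Put $\mathcal L_t=(\beta_t-\widetilde\beta)^\top G_{SS}(\beta_t-\widetilde\beta)/2$. Soft thresholding gives $\langle z_{t+1}-z_t,\beta_{t+1}-\beta_t\rangle\ge\|\beta_{t+1}-\beta_t\|^2/\kappa$. Therefore

$$\mathcal L_{t+1}-\mathcal L_t\le-\Big(\frac1{\alpha\kappa}-\frac{\|G\|}2\Big)\|\beta_{t+1}-\beta_t\|^2\le0 .$$

It follows that $\|\beta_t\|=O(\sqrt s)=o(\kappa)$ for all $t$. With $\rho_t=z_t-\beta_t/\kappa\in[-1,1]^S$, the dual coordinate $j$ is thus

$$\langle u_j,\rho_t\rangle+t\alpha\zeta_j+o(1). \tag{14}$$

**Failure.** Suppose iterate $t$ has the correct signs and no earlier iterate has a false positive. Then $\rho_t=\omega$. For the index $j$ in (12), expression (14) has modulus above one. So $j$ is selected at iterate $t$, a contradiction.

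**Success for $a<1/2$.** By (11), (13) and (14), no false positive occurs while $t\alpha\le n^{\delta_0/2}$. Consider the potential of Osher et al. (2016),

$$V_t=\sum_{i\in S}|\widetilde\beta_i|(1-\omega_i\rho_{t,i})+\frac{\|\beta_t-\widetilde\beta\|^2}{2\kappa}\ge0.$$

Up to a constant, $V_t=\kappa\|\operatorname{shrink}(z_t)\|^2/2-\langle z_t,\widetilde\beta\rangle$. Its gradient in $z_t$ is $\beta_t-\widetilde\beta$, which is $\kappa$-Lipschitz. The step size condition then gives $V_{t+1}\le V_t-\alpha\mathcal L_t$.

If $\omega_i\rho_{t,i}<1$, then $\omega_i\beta_{t,i}\le0$, so $|\beta_{t,i}-\widetilde\beta_i|\ge|\widetilde\beta_i|\gtrsim1$. Hence $V_t\lesssim\mathcal L_t$, and $V_t$ decays exponentially in $t\alpha$. Since $V_0=O(s)$, we have $V_t\le n^{-2}$ for some $t$ with $t\alpha=O(\log n)$.

Summing the descent inequality over the next $\lceil1/\alpha\rceil$ steps yields an iterate with $\mathcal L_t\le n^{-2}$. It lies within $O(1/n)$ of $\widetilde\beta$ and precedes any false positive. By Appendix B.1, it has the correct signs and error $O_p(\sqrt{s/n})$. □

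## C TECHNICAL LEMMAS

These lemmas use only the upper tail bound in (1).

**Lemma C.1 (Clusters).** *For sufficiently small $\epsilon$, the following hold w.h.p.*

1. *All clusters have bounded size.*
2. *There are at most $n^{2-\nu/2+2\nu\epsilon}=o(n)$ large entries.*
3. *A cluster containing a column of $T$ has at most $k$ columns of $S$.*

*Proof.* The expected number of subtrees on $v$ vertices is $O(n(n\pi)^{v-1})$, which vanishes for a large fixed $v$. This proves part 1. Part 2 is Markov's inequality.

A cluster violating part 3 has a spanning tree of bounded size with $h_1\ge k+1$ columns in $S$ and $h_2\ge2$ other vertices. The expected number of these trees is

$$O(s^{h_1}n^{h_2}\pi^{h_1+h_2-1})=O\big(n^2\pi(s\pi)^{k+1}\big)\le n^{\,2-\nu/2-(k+1)(\nu/2-a)+O(\epsilon)}.$$

The exponent is negative for small $\epsilon$, by the definition of $k$. □

Form $Y$ from $E/\sqrt n$ by redrawing each large entry from its law conditioned on not being large. Then $Y$ is independent of $L$. Its entries are i.i.d., symmetric and bounded by $n^{-\epsilon}$, with variance $(1-o(1))/n$. Since clusters have bounded size, w.h.p.

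$$\|E/\sqrt n-(L+Y)\|=O(n^{-\epsilon}). \tag{15}$$

**Lemma C.2 (Trim level).** *Under (2), $d_{m+1}\to_p(1+\sqrt c)^2$. Hence Trim is admissible with $\gamma=1$, and (3) holds.*

*Proof.* By Bernstein's inequality, the expected largest row and column norms of $Y$ are at most $\sqrt c+o(1)$ and $1+o(1)$. Lemma D.2, applied given the moduli of the entries, yields $\mathbb E\|Y\|\le1+\sqrt c+o(1)$. Lemma D.5 gives the matching lower bound in probability, so $\|Y\|\to_p1+\sqrt c$.

For small $\epsilon$, Lemma C.1 shows that $X/\sqrt n-Y$ has rank at most $m$ w.h.p. Thus $d_{m+1}\le\|Y\|^2$. The reverse bound follows from Lemma D.5 because $m=o(n)$. □

Fix $z$ with $\operatorname{Im}z>0$, and put $w=z^2$. For an $n\times p$ matrix $M$, define

$$H(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad R(M)=(H(M)-z)^{-1}.$$

These matrices are indexed by the vertices of the bipartite graph, and $\|R(M)\|\le1/\operatorname{Im}z$. The diagonal blocks of $R(M)$ are $z(MM^\top-w)^{-1}$ and $z(M^\top M-w)^{-1}$.

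**Lemma C.3 (Concentration).** *For deterministic $M$ and unit vectors $x,x'$, the variable $Z=x^\top R(M+Y)x'$ satisfies $\mathbb P(|Z-\mathbb EZ|>n^{-\epsilon/2})=O(n^{-10})$, uniformly in $M,x,x'$.*

*Proof.* Resample $Y_{ij}$, and let $\delta_{ij}$ be its change, so $|\delta_{ij}|\le2n^{-\epsilon}$. Let $\Delta$ be the change in $H$, and let $R$ and $R'$ be the old and new resolvents. Then $R'-R=-R\Delta R+R\Delta R'\Delta R$.

The vectors $b=Rx$ and $b'=Rx'$ have bounded norm. The change in $Z$ is at most

$$|\delta_{ij}|\big(|b_i||b'_j|+|b_j||b'_i|\big)+C\delta_{ij}^2\big(|b_i|+|b_j|\big),$$

where $i$ is a row vertex and $j$ is a column vertex. The sum of the squared changes is therefore at most

$$Cn^{-2\epsilon}\Big(1+\max_i\sum_j\delta_{ij}^2+\max_j\sum_i\delta_{ij}^2\Big).$$

By Bernstein's inequality, the bracket has bounded moments of every fixed order. Lemma D.1 gives $\|Z-\mathbb EZ\|_{L^h}=O(n^{-\epsilon})$ for every fixed $h$. Apply Markov's inequality with $h$ large. □

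Let $g$ and $\bar g$ be the Stieltjes transforms in Lemma D.5. For $\ell\ge1$, define

$$g_\ell(w)=-\frac1{w(1+\ell\bar g(w))},\qquad\text{so that } g_1=g.$$

**Lemma C.4 (Resolvent approximation).** *Let $B_w$ be the function $\ell\mapsto g_\ell(w)$ applied to the matrix $I+L^\top L$. Then $\|(X^\top X/n-w)^{-1}-B_w\|_{\max}=o(1)$.*

*Proof.* Condition on $L$ satisfying parts 1 and 2 of Lemma C.1, and write $R=R(L+Y)$.

**Step I. Different clusters.** Flip the signs of all rows and columns in one cluster. This fixes $L$ and preserves the law of $Y$. So $\mathbb ER$ is block diagonal over the clusters. By Lemma C.3, all entries of $R$ between different clusters are $o(1)$.

**Step II. One cluster.** Let $\mathcal C$ be a cluster, let $L_{\mathcal C}$ be the part of $L$ on it, and put $R^0=R(L-L_{\mathcal C}+Y)$. Every vertex of $\mathcal C$ is isolated in the graph of $L-L_{\mathcal C}$. By the same sign flips, $\mathbb ER^0_{\mathcal{CC}}$ is diagonal.

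By permutation symmetry, the diagonal of $\mathbb ER^0$ is constant over isolated columns and constant over isolated rows. All but $o(n)$ vertices are isolated, and $L-L_{\mathcal C}$ has rank $o(n)$. Lemma D.5 therefore identifies the two constants as $zg(w)+o(1)$ for columns and $z\bar g(w)+o(1)$ for rows.

Let $\Lambda$ be the diagonal matrix of these nonzero limits on $\mathcal C$. Lemma C.3 gives $R^0_{\mathcal{CC}}=\Lambda+o(1)$ for all clusters simultaneously. By the Schur complement formula,

$$(R_{\mathcal{CC}})^{-1}=(R^0_{\mathcal{CC}})^{-1}+H(L)_{\mathcal{CC}}.$$

Since $\|R_{\mathcal{CC}}\|\le1/\operatorname{Im}z$, it follows that $R_{\mathcal{CC}}=(\Lambda^{-1}+H(L)_{\mathcal{CC}})^{-1}+o(1)$, uniformly in the sizes of the large entries. The column block of this inverse is

$$z\big(g^{-1}I-w\bar g\,L_{\mathcal C}^\top L_{\mathcal C}\big)^{-1}.$$

As $1/g=-w(1+\bar g)$, this is the corresponding block of $zB_w$.

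**Step III. The confounders.** If $q=0$, apply (15). Otherwise $U$ and $\Psi$ have full column rank w.h.p. Write $H(U\Psi^\top/\sqrt n)=Q\Theta Q^\top$, where $Q$ is an orthonormal basis of $\operatorname{col}(U)\oplus\operatorname{col}(\Psi)$ and $\Theta$ is real, symmetric and invertible. Adding this matrix changes $R$ by

$$-RQ\,(\Theta^{-1}+Q^\top RQ)^{-1}\,Q^\top R. \tag{16}$$

The entries of $U$ and $\Psi$ have finite positive variance, so the rows of $Q$ are uniformly $o(1)$. Also, $Q$ is independent of $E$ and $Y$. Step I, the bounded cluster size and Lemma C.3 give $\|RQ\|_{\max}=o(1)$.

Next, $\mathbb E\|H(E/\sqrt n)Q\|_F^2=O(1)$ unconditionally. By (15), $\|H(L+Y)Q\|=O_p(1)$. For a complex unit vector $x$, Cauchy–Schwarz gives

$$\operatorname{Im}\,x^*(\Theta^{-1}+Q^\top RQ)x=\operatorname{Im}z\,\|RQx\|^2\ge\frac{\operatorname{Im}z}{(\|H(L+Y)Q\|+|z|)^2}.$$

So the middle factor in (16) is $O_p(1)$, and all entries of (16) are $o(1)$. Finally, the error in (15) changes the resolvent by $o(1)$ in operator norm. □

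**Lemma C.5 (Block approximation).** *For an admissible transformation, (4) holds with a function $F$ satisfying $\gamma=F(1)\le F(\ell)\le K\gamma$ and $F(\ell)\to K\gamma$ as $\ell\to\infty$.*

*Proof.* Apply Step II above to a deterministic $L$ with the single entry $\sqrt{\ell-1}$. This exhibits $g_\ell$ as a pointwise limit of Stieltjes transforms of probability measures on $[0,\infty)$. Since $-wg_\ell(w)\to1$ at infinity, $g_\ell$ is the transform of a probability measure $\mu_\ell$, and $\mu_1=\mu$. Set $F(\ell)=\int f\,d\mu_\ell$.

Lemma C.4 proves the approximation for the functions $x\mapsto1/(x-w)$ with $w\notin[0,\infty)$, and it is trivial for constants. These functions span a dense subspace of $C([0,\infty])$, by uniqueness of the Stieltjes transform. Replacing $f$ by a uniformly close function changes both matrices by at most that distance in operator norm. Since $f_n\to f$ uniformly, (4) follows.

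Clearly $F\le f(\infty)=K\gamma$. As $\ell\to\infty$ we have $g_\ell\to0$, so $\mu_\ell$ escapes to infinity and $F(\ell)\to K\gamma$.

It remains to show $F(\ell)\ge F(1)$ for $\ell>1$. For $x$ inside the Marchenko–Pastur bulk, equation (17) below gives $|\bar g|^2=1/x$ and $2\operatorname{Re}\bar g=-(x+1-c)/x$. Stieltjes inversion yields

$$\frac{d\mu_\ell}{d\mu}(x)=\frac{\ell\,|1+\bar g|^2}{|1+\ell\bar g|^2}=\frac{\ell c}{\ell(\ell-1+c)-(\ell-1)x}.$$

For $c>1$, we have $\bar g(0)=1/(c-1)$, so the last expression also gives the ratio of the atoms at zero. For $c\le1$, neither measure has an atom there. Any other singularity of $g_\ell$ requires $\bar g=-1/\ell$. By (17), it can occur only at

$$w=1+c+(\ell-1)+\frac c{\ell-1}\ge(1+\sqrt c)^2 .$$

Thus $\mu_\ell$ is an increasing function times $\mu$, plus possibly an atom at or beyond the right edge. The signed measure $\mu_\ell-\mu$ has total mass zero and changes sign once, from negative to positive. Since $f$ is nondecreasing, $F(\ell)\ge F(1)$. □

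**Lemma C.6 (A form of Wielandt's inequality).** *If $\gamma I\preceq B\preceq K\gamma I$ and $j\notin S$, then $u=B_{SS}^{-1}B_{Sj}$ satisfies $\|u\|\le W$.*

*Moreover, suppose $|S|=h$ and $B=\gamma(I+(K-1)vv^\top)$, where $v$ is the unit vector proportional to $(1,\dots,1,\sqrt{hK})$ on $S\cup\{j\}$. Then $\|u\|_1=W\sqrt h$.*

*Proof.* Take $\gamma=1$ and put $x=\mathbf e_j-u$. Then $u^\top Bx=0$ and $u^\top x=-\|u\|^2$. Since $\|B-\frac{K+1}2I\|\le\frac{K-1}2$,

$$(K+1)\|u\|^2\le(K-1)\|u\|\sqrt{1+\|u\|^2}.$$

This rearranges to $4K\|u\|^2\le(K-1)^2$.

In the second case, $\|v_S\|^2=1/(K+1)$ and $v_j^2=K/(K+1)$. Hence

$$u=\frac{(K-1)v_j}{1+(K-1)\|v_S\|^2}\,v_S$$

has norm $W$ and $h$ equal entries. □

## D SUPPORTING RESULTS FROM THE LITERATURE

**Lemma D.1 (Boucheron et al., 2005).** Let $Z$ be a function of independent variables, and let $Z_i$ be its value after the $i$-th variable is resampled. For $h\ge2$,

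$$\|Z-\mathbb EZ\|_{L^h}\le C_h\Big\|\Big(\sum_i|Z-Z_i|^2\Big)^{1/2}\Big\|_{L^h}.$$

**Lemma D.2 (Bandeira & van Handel, 2016).** Let $M$ be an $n\times p$ matrix with deterministic moduli and independent uniform signs. Let $\sigma_1$ and $\sigma_2$ be its largest row and column norms. For $0<\eta\le1/2$,

$$\mathbb E\|M\|\le(1+\eta)(\sigma_1+\sigma_2)+C_\eta\|M\|_{\max}\sqrt{\log(n+p)}.$$

**Lemma D.3 (Tropp, 2008).** Let $M$ be a symmetric $p\times p$ matrix with $p\ge2$. Let $S'$ contain each index independently with probability $\vartheta$. Then

$$\mathbb E\|M_{S'S'}\|\le C\Big(\|M\|_{\max}\log p+\sqrt{\vartheta\log p}\,\max_l\|M_l\|+\vartheta\|M\|\Big).$$

**Lemma D.4 (Tikhomirov, 2015).** Consider an $n\times\lfloor\tau n\rfloor$ matrix with $0<\tau<1$ and i.i.d. centered entries from a fixed law of unit variance. Its smallest singular value is $(1-\sqrt\tau+o(1))\sqrt n$. In particular, by adding independent columns, the smallest singular value of such a matrix with $o(n)$ columns exceeds $\sqrt n/3$ w.h.p.

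**Lemma D.5 (Marchenko–Pastur law; see Bai & Silverstein, 2010).** Let $Y$ be $n\times p$ with $p/n\to c$. Suppose its entries are i.i.d., centered and bounded by $o(1)$, with variance $(1+o(1))/n$. Then the spectral distributions of $Y^\top Y$ and $YY^\top$ converge in probability, uniformly over perturbations of $Y$ of rank $o(n)$.

The first limit is $\mu$. It has an atom $(1-1/c)_+$ at zero and a positive density inside $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. The Stieltjes transforms $g$ and $\bar g$ of the two limits satisfy

$$g=-\frac1{w(1+\bar g)},\qquad w\bar g^2+(w+1-c)\bar g+1=0. \tag{17}$$
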